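# On gaps in imprecise medians with several ordinal outputs

Claude

*Autonomous unpublished manuscript*

**Abstract** On a single ordinal scale, the undominated predictions given by a convex set of probabilities and the $L_1$ loss fill the interval between the lower and upper medians, so they have no gaps. In this paper, we ask whether this survives when several ordinal outputs are predicted jointly. The answer depends on their number. With up to three outputs, the predicted set is always connected, and even contractible. The proof rests on White's theorem on empty lattice tetrahedra. With two outputs, we determine exactly which sets can be predicted. With four outputs, two distributions and six labels per scale suffice to create a gap, and both the width and the number of gaps can grow linearly with the number of labels. The results extend to quantiles, and to the Pareto sets of separable convex functions on integer boxes.

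**keywords:** Ordinal space, imprecise probabilities, median, maximality, connectedness, lattice tetrahedra

## 1 Introduction

Ordinal labels often come several at a time. A referee grades the originality, soundness and clarity of a paper, and a physician rates the severity of several symptoms. When data are too scarce to identify one distribution of these labels, one can work with a convex set of distributions. The prediction is then the set of *maximal* label vectors, those that no other vector beats in expected loss under every distribution of the set.

For one scale, Destercke [1] showed that the maximal labels under the $L_1$ loss are those between the lower and upper medians. He stressed that this rules out the gaps that the 0/1 loss can produce, such as predicting `Bad` or `Good` while excluding `Average`. For $d$ scales, the natural loss is the sum of the $d$ rank errors. With a single distribution, the problem splits into $d$ separate ones. With a set of distributions it does not, as is known for binary labels [2]: changing several outputs together may be a sure gain when no single change is. We may therefore wonder whether the $L_1$ loss still prevents gaps. Can one always go from one maximal vector to another, changing one output by one rank at a time, without leaving the prediction?

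Related questions have been studied in optimization. Bandelt and Chepoi [3] characterized the graphs in which the medians of any single distribution are connected. With several convex objectives on a compact convex domain, the undominated points form a connected set [4]. This fails for many discrete problems, as shown by Ehrgott and Klamroth [5] and by Gorski, Klamroth and Ruzika [6]. The latter treat knapsack and unconstrained binary problems, so gaps are to be expected when outputs are numerous. Positive discrete results, such as [7], typically show that each undominated solution minimizes a weighted sum of the objectives. This is false in our problem (Example 1). To our knowledge, the number of outputs at which gaps appear had not been determined.

We show that this number is four. In Section 3, we prove that with at most three outputs the prediction is connected and has no holes, whatever the scales and the probability set (Proposition 1). We also describe all possible predictions for two outputs (Proposition 2). The key step uses a theorem of White [8] on lattice tetrahedra; results of this kind were applied to integer programs in three variables by Scarf [9]. In Section 4, we build wide and numerous gaps with four outputs (Proposition 3). Section 5 extends the results to other losses and to Pareto sets.

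## 2 Setting

### 2.1 Joint predictions under imprecise probabilities

We identify labels with their ranks and consider the grid $\mathscr Y=\mathscr Y_1\times\dots\times\mathscr Y_d$, where $\mathscr Y_i=\{0,\dots,m_i-1\}$. The unit vectors are $e_1,\dots,e_d$. Predicting $x$ when the truth is $y$ costs $\sum_i|x_i-y_i|$. Under a distribution $p$ on $\mathscr Y$, with associated measure $P$, the expected loss is
$$R_p(x)=\sum_{i=1}^d f_{p,i}(x_i),\qquad f_{p,i}(t)=\mathbb E_p|t-y_i|. \tag{1}$$
The function $f_{p,i}$ is linear in $p$, convex in $t$, and affine between consecutive labels, with increments
$$f_{p,i}(t+1)-f_{p,i}(t)=2P(y_i\le t)-1. \tag{2}$$
Its minimizers in the real interval $[0,m_i-1]$ form an interval $Me_i(p)$ with integer endpoints. These are the medians of the $i$th output.

Let $\mathscr P$ be a nonempty closed convex set of distributions. Following the maximality rule [10, 1], $x'$ *dominates* $x$ if $R_p(x')<R_p(x)$ for all $p\in\mathscr P$. The prediction $\hat Y$ is the set of undominated points of $\mathscr Y$. It contains every grid point that is a vector of medians of some $p\in\mathscr P$.

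Two grid points are *neighbours* if they differ by some $\pm e_i$. We say that $\hat Y$ has a *gap* if it is not connected for this relation. For $d=1$, this is the notion used in [1].

A *cell* is a product $Q=Q_1\times\dots\times Q_d$ in which each $Q_i$ is a label $\{t\}$ or a segment $[t,t+1]$ between consecutive labels. We denote by $\mathscr K$ the union of the cells whose vertices all lie in $\hat Y$. Thus $\hat Y$ has no gap exactly when $\mathscr K$ is connected. Asking $\mathscr K$ to be contractible is stronger, as this also excludes tunnels and cavities.

### 2.2 Improvements and separable convex functions

We say that $r\in\mathbb Z^d$ *improves* $x\in\mathscr Y$ if $x+r$ lies in $\mathscr Y$ and dominates $x$.

**Lemma 1** *Let $r$ improve $x$. If $r_i\ge0$ and $x-e_i\in\mathscr Y$, then $r$ improves $x-e_i$. If $r_i\le 0$ and $x+e_i\in\mathscr Y$, then $r$ improves $x+e_i$. Consequently, $\hat Y$ and $\mathscr K$ meet every line parallel to an axis in a possibly empty interval.*

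*Proof* If $r_i\ge 0$, convexity makes $f_{p,i}(t+r_i)-f_{p,i}(t)$ nondecreasing in $t$. This gives the first claim, and the second is symmetric. A dominated point therefore cannot lie between two maximal points on a line parallel to an axis. A section of $\mathscr K$ by such a line is an intersection of finitely many sections by grid lines, so it is also an interval. ∎

Call a function on $\mathscr Y$ *separable convex* if it is a sum of convex functions of one coordinate each. The next lemma will provide our examples.

**Lemma 2** *Let $g_1,\dots,g_n$ be separable convex. There are $n$ distributions such that, when $\mathscr P$ is their convex hull, $x'$ dominates $x$ if and only if $g_j(x')<g_j(x)$ for all $j$.*

*Proof* Multiply $g_j$ by a positive constant so that all its increments lie in $[-1,1]$. By Equation (2), these increments define a cumulative distribution on each scale. If $p_j$ has these marginals, then $R_{p_j}-g_j$ is constant. We conclude by linearity of $R_p$ in $p$. ∎

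In particular, let $\rho$ be separable convex, let $h$ be a linear form with integer coefficients, and let $\kappa>\max\rho-\min\rho$. Applying Lemma 2 to $\rho+\kappa h$ and $\rho-\kappa h$ gives a segment $\mathscr P$ for which
$$x'\text{ dominates }x\iff h(x')=h(x)\ \text{ and }\ \rho(x')<\rho(x). \tag{3}$$

**Example 1** Take $\mathscr Y=\{0,1,2\}\times\{0,1\}^2$, $h=2x_1+3x_2-x_3$ and $\rho=-x_3$. By (3), the dominated points are $(1,0,0)$, $(2,0,0)$ and $(0,1,0)$. The maximal points $(0,0,0)$ and $(1,1,0)$ are two steps apart, but joining them inside $\hat Y$ takes four steps. Moreover, $(0,0,0)$ minimizes $\rho+\lambda h$ for no real $\lambda$. It is therefore not a vector of medians of any $p\in\mathscr P$.

## 3 Absence of gaps with up to three outputs

In Sections 3.1 to 3.3 we take $d=3$, which covers $d<3$ by adding scales with a single label. The letters $i,j,k$ denote distinct coordinates. The idea is to shrink $\mathscr K$ onto its points that have two coordinates equal to medians of one and the same distribution.

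### 3.1 Separated cells

For a real $z\in[0,m_i-1]$, we split $\mathscr P$ into three parts:
$$S_i(z)=\{p: z\in Me_i(p)\},\quad A_i^+(z)=\{p: z<\min Me_i(p)\},\quad A_i^-(z)=\{p: z>\max Me_i(p)\}.$$
We have $p\in A_i^+(z)$ when $f_{p,i}$ has a negative slope just to the right of $z$, and $p\in A_i^-(z)$ when it has a positive slope just to the left. Slopes are linear in $p$. So $A_i^+(z)$ and $A_i^-(z)$ are convex and open in $\mathscr P$, their complements are convex, and $S_i(z)$ is convex. We will repeatedly use the following consequence: *a convex subset of $\mathscr P$ that misses $S_i(z)$ lies in $A_i^+(z)$ or in $A_i^-(z)$.*

For a cell $Q$, we write $S_i(Q)$ and $A_i^\pm(Q)$ for these sets at the midpoint of $Q_i$. They are the same at every point of the relative interior of $Q_i$. Since $Me_i(p)$ has integer endpoints, the following properties hold.

- **(a)** If $Q$ is a face of $Q'$, then $A_i^\pm(Q)\subseteq A_i^\pm(Q')$. The set $A_i^+(Q)$ depends only on $\min Q_i$.
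- **(b)** If $p\in S_i(Q)$, every point of $Q_i$ minimizes $f_{p,i}$. If $p\in A_i^+(Q)$, then $f_{p,i}$ is strictly decreasing up to $\min Q_i+1$. If $p\in A_i^-(Q)$, it is strictly increasing from $\max Q_i-1$ on.

If $Q\subseteq\mathscr K$, then $S_i(Q)\neq\emptyset$. Otherwise $\mathscr P$ would equal $A_i^+(Q)$ or $A_i^-(Q)$, and $e_i$ or $-e_i$ would improve a vertex of $Q$.

We call a cell $Q\subseteq\mathscr K$ *separated* if $S_1(Q)$, $S_2(Q)$ and $S_3(Q)$ are pairwise disjoint. Dropping $Q$ from the notation, there are then unique signs $\varepsilon_{ij}$ such that
$$S_j\subseteq A_i^{\varepsilon_{ij}}. \tag{4}$$
We call this family of signs the *type* of $Q$. Conditions (4) are equivalent to
$$A_i^{\varepsilon_{ij}}\cup A_j^{\varepsilon_{ji}}=\mathscr P\quad\text{for all } i\ne j. \tag{5}$$
Indeed, (5) clearly implies (4). Conversely, under (4) the complement of $A_i^{\varepsilon_{ij}}$ is convex, misses $S_j$ and contains $S_i$, so it lies in $A_j^{\varepsilon_{ji}}$. By (5) and (a), every cell of $\mathscr K$ that contains a separated cell is separated and has the same type.

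Coordinate $i$ is *outer* if $\varepsilon_{ij}=\varepsilon_{ik}$, and *inner* otherwise. At most one coordinate is inner. Indeed, if $k$ is inner, then $S_j$ misses $A_k^{\varepsilon_{ki}}$, so $S_j\subseteq A_i^{\varepsilon_{ik}}$ by (5). Hence $i$ is outer, and so is $j$ by symmetry.

When working with a given type, we reverse scales so that $\varepsilon_{ij}=+$ for every outer $i$. The *base* of a separated cell $Q$ is its face $B$ obtained by replacing $Q_i$ with $\{\min Q_i\}$ for each outer $i$. It is a point, or an edge along the inner coordinate. By (5) and (a), it has the same type as $Q$. The cells with base $B$ have the form
$$B_I=B+\sum_{i\in I}[0,1]\,e_i,$$
where $I$ is a set of outer coordinates. The vertices of every $B_I$ lie in $\mathscr Y$, because $A_i^+(B)\ne\emptyset$ for outer $i$. Finally, we put
$$J(B)=\{i\text{ outer}: B+e_i\subseteq\mathscr K\}.$$

We need one more observation when all coordinates are outer, so that $B$ is a point $x$. The increment $f_{p,k}(x_k+1)-f_{p,k}(x_k)$ is nonnegative on $S_k$ and negative on $S_i$. Hence it vanishes at some distribution $q_k$, and
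$$f_{q_k,k}(x_k+1)=f_{q_k,k}(x_k),\qquad q_k\in S_k\subseteq A_i^+\cap A_j^+. \tag{6}$$

### 3.2 Moving away from a separated cell

The next two lemmas show that the cells of $\mathscr K$ with a given base fill a box, and that this box is larger than the base.

**Lemma 3** *Let $B$ be a base. Then $B_I\subseteq\mathscr K$ if and only if $I\subseteq J(B)$.*

*Proof* The condition is clearly necessary. If it is not sufficient, take a minimal $I\subseteq J(B)$ such that some $r$ improves $u+\sum_{i\in I}e_i$ for a vertex $u$ of $B$. Then $|I|\ge2$. By minimality and Lemma 1, $r_i<0$ for all $i\in I$. Choose $p\in S_k(B)$ if $I=\{i,j\}$, and $p=q_3$ if $|I|=3$. By (b), (4) and (6), none of the three terms of $R_p$ decreases along this move, a contradiction. ∎

The second lemma relies on the following result of White [8]; see also [11, Theorems 3 and 4].

**White's theorem** *If a tetrahedron of $\mathbb R^3$ has integer vertices and contains no other integer point, then some linear form with integer coefficients takes a value $n$ at two of its vertices and the value $n+1$ at the other two.*

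**Lemma 4** *For every base $B$, the set $J(B)$ is nonempty.*

*Proof* Translate the labels so that the lowest vertex of $B$ is $0$. Suppose that, for each outer $i$, some $r^i$ improves $u^i+e_i$, where $u^i$ is a vertex of $B$. Since $u^i$ is maximal, Lemma 1 gives $r^i_i<0$.

Take $p\in S_k(B)$. Along the move $r^i$, the term $f_{p,i}$ increases and $f_{p,k}$ does not decrease, by (b). So $f_{p,j}$ must decrease. As $p\in A_j^{\varepsilon_{jk}}$, we obtain
$$r^i_i<0,\qquad r^i_j\text{ is nonzero and has sign }\varepsilon_{jk}. \tag{7}$$

**First part: one coordinate is inner.** Say it is the third. By (7), the signs of $r^1$ and $r^2$ are $(-,+,\varepsilon_{32})$ and $(+,-,\varepsilon_{31})$, which are opposite in every coordinate. Fix $p$ and a coordinate $l$. Write $f=f_{p,l}$, and let $a>0>b$ be the two numbers $r^1_l,r^2_l$.

Both moves start in $\{0,1\}^3$. By convexity, the sum of the changes they cause in $f$ is at least
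$$f(a)-f(0)+f(1+b)-f(1)\ \ge\ f(a+b)-f(0).$$
The last inequality holds because $1$ and $a+b$ lie between the labels $1+b$ and $a$ and have the same sum. Summing over $l$, we get $r^1+r^2\in\mathscr Y$ and $R_p(r^1+r^2)<R_p(0)$ for every $p$. This contradicts $0\in\hat Y$.

**Second part: all coordinates are outer.** Now $B=\{0\}$. Let $\tilde f_{p,l}$ agree with $f_{p,l}$ for $t\ge0$, and set
$$\tilde f_{p,l}(t)=f_{p,l}(0)+t\,\big(f_{p,l}(1)-f_{p,l}(0)\big)\quad\text{for all real }t\le0.$$
These functions are convex. Let $\tilde R_p$ be their sum. Let $D$ be the set of real vectors $v$, with no coordinate above the top label of its scale, such that $\tilde R_p(v)<\tilde R_p(0)$ for all $p\in\mathscr P$. The set $D$ is convex, and $\lambda D\subseteq D$ for $0<\lambda\le1$. It has three further properties.

1. Each $r^i$ lies in $D$. Indeed, convexity gives $r^i_i\,(f_{p,i}(1)-f_{p,i}(0))\le f_{p,i}(1+r^i_i)-f_{p,i}(1)$, and the other two coordinates of $r^i$ are positive by (7).
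2. Each $v\in D$ has at least two positive coordinates. If $v_i,v_j\le0$, then (6) gives $\tilde R_{q_k}(v)\ge\tilde R_{q_k}(0)$.
3. Each integer $v\in D$ has a negative coordinate, since otherwise it would improve $0$.

Consider any triple of integer points of $D$ of the form
$$v^1=(-a_{11},a_{12},a_{13}),\quad v^2=(a_{21},-a_{22},a_{23}),\quad v^3=(a_{31},a_{32},-a_{33}),$$
with all $a_{\cdot\cdot}\ge1$. By (7) and property 1, $(r^1,r^2,r^3)$ is such a triple.

A positive multiple of $a_{32}v^2+a_{22}v^3$ lies in $D$ and has second coordinate $0$. By property 2 its third coordinate is positive, that is, $a_{23}a_{32}>a_{22}a_{33}$. Put
$$X=a_{12}a_{33}+a_{13}a_{32},\qquad X'=a_{12}a_{23}+a_{13}a_{22}.$$
The determinant $\Delta$ of $v^1,v^2,v^3$ then satisfies
$$\Delta=a_{11}(a_{23}a_{32}-a_{22}a_{33})+a_{21}X+a_{31}X'>X+X'>0. \tag{8}$$
Hence $0,v^1,v^2,v^3$ span a tetrahedron, and all its nonzero points are in $D$.

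Choose the triple whose tetrahedron contains the fewest integer points. Suppose it contains an integer point $v$ other than a vertex. By properties 2 and 3, $v$ is negative in one coordinate $i$ and positive in the others. Replacing $v^i$ with $v$ then gives a tetrahedron with fewer integer points. So there is no such $v$, and White's theorem applies.

After renumbering the coordinates, we obtain $\omega\in\mathbb Z^3$ with $\omega\cdot v^1=0$ and $\omega\cdot v^2=\omega\cdot v^3=1$. Cramer's rule gives $\omega_1=(X+X')/\Delta$. By (8), this integer lies strictly between $0$ and $1$, a contradiction. ∎

### 3.3 Contractibility of the prediction

We use two standard facts of topology [12]. First, suppose that in a finite cell complex a cell is a proper face of exactly one other cell. Removing these two cells, an *elementary collapse*, preserves the homotopy type. Second, suppose that a finite cubical complex is covered by subcomplexes whose nonempty intersections are all contractible. The *nerve theorem* says that it has the homotopy type of the simplicial complex recording which of them intersect.

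**Lemma 5** *Let $Z$ be a finite union of cells that meets each line parallel to a given axis in a possibly empty interval. Then $Z$ has the homotopy type of its projection along that axis.*

*Proof* For each cell $F$ of the projection, let $Z_F$ be the part of $Z$ above $F$. It contains $F\times\{t\}$ for some $t$ and retracts linearly onto this set, so it is contractible. We also have $Z_F\cap Z_{F'}=Z_{F\cap F'}$. The nerve theorem therefore applies to the covers $(Z_F)$ and $(F)$, which have the same nerve. ∎

We are now ready for the main result.

**Proposition 1** *Under the $L_1$ loss with $d\le3$ outputs, $\mathscr K$ is contractible for all scales and every uncertainty model $\mathscr P$. In particular, $\hat Y$ has no gap.*

*Proof* Let $\mathscr C$ be the union of the cells of $\mathscr K$ that are not separated. Faces of such cells are not separated either. We first collapse $\mathscr K$ onto $\mathscr C$, and then show that $\mathscr C$ is contractible.

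**First part.** A cell containing a separated cell has the same type, so we can treat one type at a time. List the bases of this type with edges before points and, in each dimension, by increasing sum of outer coordinates. If a cell has base $B$, any cell of $\mathscr K$ containing it has base $B$ or an earlier one.

Process the bases in this order. By Lemma 3, the cells of $\mathscr K$ with base $B$ are the $B_I$ with $I\subseteq J(B)$. By Lemma 4, we can pick $j\in J(B)$. Remove the pairs $(B_I,B_{I\cup\{j\}})$, for $I\subseteq J(B)\setminus\{j\}$, by decreasing size of $I$. When the turn of $B_I$ comes, $B_{I\cup\{j\}}$ is the only remaining cell that properly contains it. Each removal is thus an elementary collapse. Once all types are processed, only $\mathscr C$ remains.

**Second part.** Consider the set of median vectors
$$E=\bigcup_{p\in\mathscr P}Me_1(p)\times Me_2(p)\times Me_3(p)\ \subseteq\ \mathscr K,$$
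and its projections $E_{ij}=\{(z_i,z_j):S_i(z_i)\cap S_j(z_j)\neq\emptyset\}$. All of these are unions of cells.

If the convex set $S_i(z_i)$ misses $S_j(z_j)$, it lies in $A_j^+(z_j)$ or in $A_j^-(z_j)$. It then misses $S_j(z)$ for all $z\le z_j$, or for all $z\ge z_j$. So lines parallel to either axis meet $E_{ij}$ in intervals. The same argument, with $\mathscr P$ in place of $S_i(z_i)$, shows that $E_{ij}$ projects onto an interval of each axis. By Lemma 5, $E_{ij}$ is contractible.

Now $\mathscr C$ is the union of the three subcomplexes $\mathscr C_k=\{z\in\mathscr K:(z_i,z_j)\in E_{ij}\}$. Let $Z$ be the intersection of one or more of them, including $\mathscr C_k$. Since $E\subseteq Z\subseteq\mathscr C_k$, the projection of $Z$ along axis $k$ is $E_{ij}$. By Lemma 1 and the previous paragraph, lines parallel to this axis meet $Z$ in intersections of intervals. Hence $Z$ is contractible by Lemma 5. By the nerve theorem, $\mathscr C$ has the homotopy type of a full triangle, so it is contractible. ∎

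In practice, with up to three outputs, all of $\hat Y$ can be listed by starting from the medians of any one distribution of $\mathscr P$ and exploring the neighbours of the maximal points found. At most $2d|\hat Y|$ points have to be tested for maximality.

### 3.4 The possible predictions for two outputs

For $d=2$, the constraints found so far are the only ones.

**Proposition 2** *A nonempty set $Z\subseteq\mathscr Y_1\times\mathscr Y_2$ is the prediction $\hat Y$ of some $\mathscr P$ under the $L_1$ loss if and only if it is connected and meets every row and column in a possibly empty interval.*

*Proof* Necessity follows from Lemma 1 and Proposition 1. Conversely, let $\mathscr P$ consist of the mixtures that give weight $2/3$ to an arbitrary distribution on $Z$ and weight $1/3$ to the uniform one. Each point of $Z$ is a vector of medians of such a mixture, so $Z\subseteq\hat Y$.

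Let $x\notin Z$. Then $Z$ misses a horizontal and a vertical half-line starting at $x$. Being connected, $Z$ misses either the closed quadrant they bound or the opposite one. After reversing scales, we may assume that the sets $H_i=\{y\in Z:y_i\ge x_i\}$, $i=1,2$, are disjoint.

If some $H_i$ is empty, then $-e_i$ improves $x$. Otherwise, a path in $Z$ from $H_1$ to $H_2$ passes through a point lying in neither set. Then $x-e_1-e_2\in\mathscr Y$, and for all $p\in\mathscr P$ Equation (2) gives
$$R_p(x-e_1-e_2)-R_p(x)=2\big(P(H_1)+P(H_2)-1\big)<0.$$
In both cases $x\notin\hat Y$. ∎

## 4 Gaps with four outputs

We start with an example that can be checked by hand.

**Example 2** Take $\mathscr Y=\{0,\dots,3\}\times\{0,\dots,5\}\times\{0,1,2\}\times\{0,1\}$ and the model (3) with
$$h=6x_1-5x_2+8x_3-19x_4,\qquad \rho=3|x_1-1|+2|x_2-2|.$$
The points of $\mathscr Y$ with $h=0$ are $0$, $(2,4,1,0)$ and $(3,3,2,1)$, where $\rho$ equals $7$, $7$ and $8$. So $0$ is maximal. Table 1 shows that all its neighbours are dominated. The point $(1,2,0,0)$ minimizes $\rho$ and is also maximal, so $\hat Y$ has a gap.

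| Neighbour | Dominated by | Common value of $h$ | Change in $\rho$ |
|---|---|---|---|
| $e_1$ | $(0,2,2,0)$ | $6$ | $4\to3$ |
| $e_2$ | $(1,0,1,1)$ | $-5$ | $5\to4$ |
| $e_3$ | $(3,2,0,0)$ | $8$ | $7\to6$ |
| $e_4$ | $(1,5,0,0)$ | $-19$ | $7\to6$ |

**Table 1** The neighbours of $0$ in Example 2

Placing a grid inside a larger one while keeping the same distributions does not change $\hat Y$, because each new point is dominated by the nearest old one. Gaps therefore occur for every $d\ge4$ as soon as the scales have six labels.

On longer scales, any pattern of gaps can be prescribed along a diagonal. We write $\mathbf 1=(1,1,1,1)$.

**Proposition 3** *Let $k\ge1$, $m\ge7k+9$ and $\mathscr Y=\{0,\dots,m-1\}^4$. For every $T\subseteq\{0,\dots,k\}$ containing $0$, there is a convex hull $\mathscr P$ of three distributions such that, under the $L_1$ loss,*
$$\hat Y\cap\{0,\dots,k\}^4=\{t\mathbf 1:t\in T\}, \tag{9}$$
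*and $\hat Y$ has a point outside $\{0,\dots,k\}^4$. For $T=\{0\}$, two distributions suffice.*

*Proof* We first construct a linear form $h$, and then the probability set. Put $N=3k+3$ and
$$r^1=(-1,N,2N+1,N),\qquad r^2=(N+1,-1,N-1,2N+1),$$
$$r^3=(2N+2,N-1,-1,N),\qquad r^4=(N,2N,N+1,-1).$$
The coordinates of each vector sum to $4N$, and $r^1+r^3=r^2+r^4$.

**First part.** A vector $w=\lambda r^1+\mu(r^2-r^1)+\nu(r^4-r^1)$ has coordinates
$$\begin{aligned} w_1&=-\lambda+(N+2)\mu+(N+1)\nu, & w_2&=N\lambda-(N+1)\mu+N\nu,\\ w_3&=(2N+1)\lambda-(N+2)\mu-N\nu, & w_4&=N\lambda+(N+1)(\mu-\nu).\end{aligned}$$
Suppose that $\lambda,\mu,\nu$ are integers and that $w\equiv0$ modulo a prime. From $w_1+w_3=2N\lambda+\nu$ and $w_2+w_4=2N\lambda-\nu$, we get $\nu\equiv0$ and $2N\lambda\equiv0$, whether or not the prime is $2$. Then $w_1+w_2\equiv0$ gives $\mu\equiv(1-N)\lambda$, and $w_4\equiv0$ gives $(1+N-N^2)\lambda\equiv0$. As $1+N-N^2$ is coprime to $2N$, we have $\lambda\equiv\mu\equiv0$.

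The three generating vectors are thus independent modulo every prime. They therefore span a hyperplane $\{h=0\}$, where $h$ has integer coefficients, and every integer point of this hyperplane has integer $\lambda,\mu,\nu$. Note that $h(r^j)=0$ for all $j$. We claim that
$$w\in\mathbb Z^4,\quad w\ge0,\quad w\neq0,\quad h(w)=0\quad\Longrightarrow\quad \textstyle\sum_i w_i\ge8N. \tag{10}$$
Since $\sum_i w_i=4N\lambda$, we only have to exclude $\lambda=1$. In that case $w_4\ge0$ forces $\mu\ge\nu$, and then $w_1\ge0$ forces $\mu\ge1$. Next, $w_2=N(1+\nu-\mu)-\mu\ge0$ forces $\nu=\mu$. But then $w_3=2N+1-(2N+2)\mu<0$. This proves (10).

**Second part.** Let $n(s)=|\{t\in T:t\le s\}|$. Let $\varphi$ be a function with increments $\varphi(s+1)-\varphi(s)=-(3m)^{-n(s)}$, so that $\varphi$ is convex and strictly decreasing. Put
$$\rho(x)=\sum_i|x_i-N|,\qquad\psi(x)=\sum_i\varphi(x_i).$$
Apply Lemma 2 to $\rho+\kappa h$, $\rho-\kappa h$ and $\psi$, with $\kappa$ as in (3). A move within $\mathscr Y$ is then an improvement exactly when it preserves $h$ and strictly decreases both $\rho$ and $\psi$. The point $N\mathbf 1$ minimizes $\rho$, so it is maximal.

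Let $t\in T$, and suppose that $w$ improves $t\mathbf 1$. If $w$ has a negative coordinate, this coordinate raises $\psi$ by at least $(3m)^{1-n(t)}$. The other three lower it by at most $3(m-1)(3m)^{-n(t)}$, which is less. So $w\ge0$, and (10) gives
$$\rho(t\mathbf 1+w)\ge4t+8N-4N\ge4N-4t=\rho(t\mathbf 1),$$
a contradiction. Hence $t\mathbf 1$ is maximal.

Let now $x$ be any other point of $\{0,\dots,k\}^4$. Choose $i\ne j$ such that $x_i$ is a smallest and $x_j$ a largest coordinate of $x$. Let $t$ be the largest element of $T$ with $t\le x_i$. Since $x\ne t\mathbf 1$, we have $x_j>t$. We check that $r^j$ improves $x$.

- The coordinates of $x+r^j$ lie between $0$ and $2N+2+k=7k+8$, so $x+r^j\in\mathscr Y$.
- We have $\rho(x)=4N-\sum_lx_l$ and $\rho(x+r^j)\le\rho(r^j)-x_j+\sum_{l\neq j}x_l$, with $\rho(r^j)\le2N+4$. So $\rho$ changes by at most $4-2N+6k=-2$.
- Coordinate $j$ raises $\psi$ by at most $(3m)^{-n(t)}$. Coordinate $i$ lowers it by at least this amount, since $n(x_i)=n(t)$. The other two coordinates lower it strictly.

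This proves (9). If $T=\{0\}$, no move from $0$ has a negative coordinate, so $\psi$ can be omitted. ∎

Take $k=\lfloor(m-9)/7\rfloor$. With $T=\{0\}$, one maximal vector differs from each of the others by more than $k$ ranks on some output. No search with steps of bounded size inside $\hat Y$ can therefore work for all $m$. With $T=\{0,\dots,k\}$, the prediction has at least $k$ isolated points.

## 5 From the median to other convex losses

Consider now a loss $\sum_i\ell_i(x_i,y_i)$ in which each $\ell_i$ is convex in the predicted rank. This covers weighted $L_1$ losses and the $L_2$ loss. It also covers the linear losses that lead to quantiles in [1], which charge $\alpha_i\in(0,1)$ per rank of overestimation and $1-\alpha_i$ per rank of underestimation.

**Proposition 4** *Proposition 1 holds for all these losses. For linear losses, Propositions 2 and 3 and Example 2 hold as well.*

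*Proof* Put $f_{p,i}(t)=\mathbb E_p\,\ell_i(t,y_i)$, interpolate linearly between labels, and let $Me_i(p)$ be the set of minimizers. The proof of Proposition 1 used only that these functions are convex in $t$ and linear in $p$.

For linear losses, the increment in (2) becomes $P(y_i\le t)-(1-\alpha_i)$, so Lemma 2 remains valid. Each of our constructions is described by finitely many separable convex functions. In Proposition 2, these are the $R_p$ at the extreme points of $\mathscr P$. ∎

The result can also be stated without probabilities. Given functions $g_1,\dots,g_n$ to be minimized, a point is *weakly efficient* if no other point is strictly better for all of them. It is *efficient* if no other point is at least as good for all of them and strictly better for one.

**Corollary 1** *For any finite family of separable convex functions on a box of $\mathbb Z^d$ with $d\le3$, the weakly efficient set and the efficient set are connected, and the cells spanned by each form a contractible set. For $d=4$, both sets can be disconnected, already with two functions.*

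*Proof* For weak efficiency, combine Lemma 2 and Proposition 1. For small $\delta>0$, the efficient set of the $g_j$ is the weakly efficient set of the functions $g_j+\delta\sum_lg_l$, since the box is finite. Finally, for the functions $\rho\pm\kappa h$ of Example 2, both sets equal $\hat Y$. ∎

## 6 Conclusions and perspectives

We have examined whether the absence of gaps, one of the attractions of the imprecise median, survives when several ordinal outputs are predicted together. Under the $L_1$ loss and under linear losses:

- with two outputs, the predictions are exactly the connected sets whose rows and columns are intervals;
- with three outputs, paths inside the prediction may need detours, but the prediction is always connected and spans a contractible set;
- with four outputs or more, gaps occur, and their width and their number can each be proportional to the length of the scales.

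Several questions remain open:

- We have not classified the short scales that avoid gaps when $d\ge4$. Example 2 uses scales with $4$, $6$, $3$ and $2$ labels, and we do not claim that it is the smallest.
- We have no counterpart of Proposition 2 describing all possible predictions for three outputs.
- Lemma 2 is not available for the $L_2$ loss, so we do not know whether this loss ever produces gaps when $d\ge4$.
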